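# The evaluation complexity of convex partially separable minimization with common feasible trial points

Claude

*Autonomous unpublished manuscript*

**Abstract.** A structured trust region algorithm models each element function separately, but evaluates all the elements at one trial point. We determine how much any algorithm can gain from such information when the elements are convex and Lipschitz continuous, each depends on at most $d$ linear forms, and trial points must lie in a known compact convex feasible set. Fix $d$ and take the worst case over all problem sizes and overlap patterns. A randomized algorithm then needs $\varepsilon^{-\alpha}$ evaluations, up to logarithmic factors, to reach expected normalized error $\varepsilon$, where $\alpha=\max\{1/3,\ d/(2d+4)\}$.

We prove both the upper and the lower bound. Only evaluations are counted; the algorithm is not claimed to be computationally efficient.

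**Key words.** partial separability, structured trust region, evaluation complexity, convex programming, lower bounds, large-scale programming

## 1. Introduction.

Many large objective functions are assembled from small pieces. A function of $x\in\Re^n$ is **partially separable** if it has the form

$$f(x)=\sum_{i=1}^p f_i(U_ix),$$

where each matrix $U_i$ has only a few rows, say $d$. The $f_i$ are the **element functions** [7].

Conn, Gould, Sartenaer and Toint [4] exploit this form, under convex constraints, by giving every element its own model and trust region radius. Shahabuddin [14] observes that the resulting region can be badly skewed. For unconstrained problems she corrects its shape by using the overall gradient. Both papers study convergence, but their motive is efficiency: information about individual elements ought to save evaluations. We ask how many it can save.

The difficulty is the coupling that underlies the skewness in [14]. The elements are modeled separately, yet they share the trial point. An element cannot be examined where its model is poor unless some feasible $x$ takes it there, and that $x$ may be useless for the other elements.

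We answer the question for convex elements. Let $f_i$ have Lipschitz constant $L_i$, and let $\|U_i(x-x_0)\|\le R_i$ on the feasible set. One evaluation returns all element values and subgradients at one feasible point. For fixed $d$, the worst-case number of evaluations needed for expected error $\varepsilon\sum_iL_iR_i$ lies between constant multiples of $\varepsilon^{-\alpha}$ and $\varepsilon^{-\alpha}\log^{14}(1/\varepsilon)$, where

$$\alpha=\begin{cases}1/3,& d\le4,\\ d/(2d+4),& d\ge4.\end{cases}\tag{1.1}$$

The upper bound does not depend on $n$, on $p$, or on how the elements overlap. The exponent is always below $1/2$, although no smoothness is assumed.

For comparison, the subgradient method needs $O(\varepsilon^{-2})$ evaluations, which is optimal when $d$ is unrestricted, and cutting plane methods need $O(n\log(1/\varepsilon))$ [10]. Proximal oracles for the elements reduce the power of $1/\varepsilon$ to one [15]. Dong, Jiang, Lee, Padmanabhan and Ye [5] use $O(pd\log(pd/\varepsilon))$ calls to single elements, chosen sequentially and made at unrelated points. Hochbaum and Shanthikumar [8] treat $d=1$ under linear constraints with small subdeterminants, evaluating each element on its own grid. For nonconvex partially separable problems, Chen, Toint and Wang [2] obtain the same order of complexity as is known without structure. We know of no earlier matching bounds for common feasible trial points.

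The upper bound starts from a minimax reduction to a random instance, as in [1], and uses posterior sampling, as in [13]. The sampling argument in Lemma 3.6 is of Clarkson's type [3]. Lemma 3.3 combines Minty's parametrization [9] with a packing argument like Dudley's [6]. The main new steps are a reduction to an inequality about one element, and the use of averages of many samples as trial points. Such an average is feasible, and it lets a single evaluation serve different rare needs of different elements. The lower bound embeds pointer chasing [11] in a convex program. It uses the feasibility of trial points, and we do not claim it for algorithms that may leave the feasible set.

Section 2 describes the algorithm. Sections 3 and 4 contain the upper and lower bounds.

## 2. The sampling algorithm.

After translation and scaling, with weights $w_i$ proportional to $L_iR_i$, the problem is

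$$(P)\qquad \min_{x\in\mathcal X} f(x):=\sum_{i=1}^p w_if_i(U_ix).$$

Norms are Euclidean unless marked otherwise, and $B$ is the unit ball of $\Re^d$.

**Assumption 2.1.** *The set $\mathcal X\subset\Re^n$ is compact and convex and contains $0$. The $d\times n$ matrices $U_i$ satisfy $U_i\mathcal X\subset B$. The weights are nonnegative and sum to one. These data are known to the algorithm.*

**Assumption 2.2.** *Each $f_i:\Re^d\to\Re$ is convex and 1-Lipschitz, and $f_i(0)=0$.*

The last condition can be arranged with one evaluation. An *instance* consists of such functions together with a fixed choice of subgradient at each point. An *evaluation* at $x\in\mathcal X$ returns the value and the subgradient of every $f_i$ at $U_ix$.

DEFINITION 2.3. *$N_d(\varepsilon)$ is the least $N$ with the following property. For all data satisfying Assumption 2.1, some randomized algorithm uses at most $N$ evaluations and returns $\hat x\in\mathcal X$ with $Ef(\hat x)-\min_{\mathcal X}f\le\varepsilon$ on every instance.*

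Constants, including those hidden in $O(\cdot)$ and $\lesssim$, depend only on $d$. Let $T$ be a sufficiently large integer, and put

$$\eta=T^{-10},\qquad \Lambda=\lceil\log_2(1/\eta)\rceil,\qquad D=d+1,\qquad \kappa=1/(512D).$$

**Reduction to a prior.** Choose a finite set $\mathcal N\subset\mathcal X$, and assign to each $x\in\mathcal X$ a point $\tilde x\in\mathcal N$ with $\max_i\|U_i(x-\tilde x)\|\le\eta$. A *rounded evaluation* at $x$ evaluates at $\tilde x$ and rounds each tangent affine function. The slopes are rounded towards zero to multiples of $\eta$. The constant term is lowered by $2\sqrt d\,\eta$ and rounded down in the same way. For element $i$ this gives one of finitely many affine functions $c$, called a *cut*, with

$$\|\nabla c\|\le1,\qquad c\le f_i\ \text{ on }2B,\qquad c(U_ix)\ge f_i(U_ix)-O(\eta).\tag{2.1}$$

Only finitely many deterministic algorithms use a given number of rounded evaluations and return a point of $\mathcal N$. By the minimax theorem, it therefore suffices to bound the mean error when the instance is drawn from a known, finitely supported distribution. We call this distribution the *prior*.

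**The target.** The algorithm runs in stages. A stage starts with a point $X\in\mathcal X$ that is a known function of the unknown instance. It has $H$ rounds, with positive weights $\omega_1,\dots,\omega_H$ summing to one. Let $\mathcal F_t$ denote the history after round $t$, and let $E_t$ be expectation given $\mathcal F_t$. Put $x_t=E_tX$ and $\beta_t=(1+\omega_1+\dots+\omega_t)^{-1}$, so that $\beta_0=1$ and $\beta_H=1/2$.

DEFINITION 2.4. *The* **target** *of the stage is*

$$Y:=\tfrac12X+\sum_{t=1}^H(\beta_{t-1}-\beta_t)x_t\in\mathcal X .$$

When the stage ends, the unknown part of $Y$ is half that of $X$. Since $x_t$ is a martingale,

$$y_t:=E_tY=\beta_tx_t+\sum_{s=1}^t(\beta_{s-1}-\beta_s)x_s.\tag{2.2}$$

Set $x_{H+1}=X$ and $y_{H+1}=Y$. Then $y_0=x_0$ and $y_t-y_{t-1}=\beta_{t-1}(x_t-x_{t-1})$. Summing gives

$$X-Y=\sum_{t=1}^{H+1}(\beta_{t-1}^{-1}-1)(y_t-y_{t-1})=\sum_{t=1}^H\omega_t(Y-y_t).\tag{2.3}$$

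For each $i$, round $(U_iY,\ f_i(U_iY)+(\sqrt d+3)\eta)$ to the nearest point of $\eta\mathbb Z^D$. Then add an independent, uniformly chosen vector $\pm\eta e_j$, $1\le j\le D$. Call the result $\xi_i=(V_i,F_i)$. It satisfies

$$\|V_i-U_iY\|=O(\eta),\qquad 0\le F_i-f_i(V_i)=O(\eta).\tag{2.4}$$

Let $\sigma_t$ be the law of $(Y,\xi_1,\dots,\xi_p)$ given $\mathcal F_t$.

DEFINITION 2.5. *A* **probe** *with center $y_r$, source $\sigma_s$, size $m$ and step $\theta\le1/m$ draws $m$ independent samples from $\sigma_s$ and makes a rounded evaluation at*

$$y_r+\theta\sum_{k=1}^m(Y^{(k)}-y_r)\in\mathcal X.$$

*The samples and the cuts become part of the history.*

**The schedule.** Let $C_1,C_2,C_3$ be large integer constants, and put $K=C_2\Lambda^2$. A *batch* has $\Lambda T$ rounds, a *window* has $C_3\Lambda^2$ batches, a *block* has $K+1$ windows, and a stage has $\Lambda$ blocks. The weight of a round in block $j$ is proportional to $2^j$.

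2.6. **The sampling algorithm.** *Let $X$ initially be a minimizer $x_*$ of $(P)$. Perform $\Lambda$ stages, in which round $t$ takes the following form:*

1. *(Short probes.) For each power of two $\rho\in[1,\eta^{-2}]$, make $C_1\Lambda^2$ probes with center $y_{t-1}$, source $\sigma_{t-1}$, size $\lceil8\kappa\rho/D\rceil$ and step $1/(8\rho)$.*
2. *(Long probe.) Suppose the current window began after round $r$, and the current batch after round $s$. Make one probe with center $y_r$, source $\sigma_s$, size $\lceil\kappa T/(4D)\rceil$ and step $1/(4T)$.*

*After each stage, condition the prior on the history and replace $X$ by $Y$. At the end $X=2^{-\Lambda}x_*+(1-2^{-\Lambda})\hat x$, where $\hat x\in\mathcal X$ is known. Return the point of $\mathcal N$ assigned to $\hat x$.*

The algorithm makes $O(\Lambda^{10}T)$ evaluations. Its description is circular, since the probes sample $Y$ and $Y$ depends on later probes. We now show that it is consistent.

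LEMMA 2.7. *There are sampling laws for a stage under which $\sigma_t$ is the conditional law of $(Y,\xi_1,\dots,\xi_p)$, for every $t$.*

*Proof.* Whatever laws are used, $x_t$ is the prior mean of $X$ over the instances that agree with the history. It therefore ranges over a fixed finite set, and so does $(Y,\xi_1,\dots,\xi_p)$. Taking (2.2) as the definition of the centers, there are finitely many histories.

Assign a sampling law $\sigma_h$ to each history $h$. Draw an instance from the prior conditioned on agreeing with $h$, and complete the stage from $h$ using the assigned laws. Let $\sigma'_h$ be the resulting law of $(Y,\xi_1,\dots,\xi_p)$. The map $\sigma\mapsto\sigma'$ is a polynomial map of a finite product of simplices into itself. By Brouwer's theorem it has a fixed point, which has the required property. □

## 3. The upper bound.

We first prove three general lemmas. All probability spaces in this section are finite.

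LEMMA 3.1. *Fix $\gamma\in(0,1)$. Let $h_0,\dots,h_H$ be a martingale of sublinear functions on a space of dimension $O(1)$, with $h_t(-z)\le3h_t(z)$ and $\eta\|z\|\lesssim h_t(z)\lesssim\|z\|$. Then stopping times divide $\{0,\dots,H\}$ into* epochs *such that $|h_s-h_t|\le\gamma h_t$ whenever $s$ and $t$ lie in the same epoch. With probability at least $1-\eta$ there are $O(\Lambda^2)$ epochs, the constant depending also on $\gamma$.*

*Proof.* If an epoch starts at $s$, start the next one at the first $t$ for which $|h_t-h_s|\le\gamma h_s/3$ fails. Put $\Phi(h)=\log\int e^{-h}$, and let $P_h$ have density $e^{-h-\Phi(h)}$. The relative entropy satisfies

$$\mathrm{KL}(P_h\,\|\,P_{h'})=\Phi(h')-\Phi(h)+\int(h'-h)\,dP_h.\tag{3.1}$$

We claim that it is bounded below by a positive constant whenever $|h'-h|\le\gamma h/3$ fails. Otherwise, take such pairs $h_k,h_k'$ whose relative entropy tends to zero. By John's theorem, linear changes of variables give $\|z\|\le h_k(z)\lesssim\|z\|$. Along a subsequence, $h_k\to h$ locally uniformly. By Pinsker's inequality the densities of $P_{h'_k}$ converge in $L^1$ to that of $P_h$, and hence almost everywhere along a further subsequence. Convex functions that converge on a dense set converge locally uniformly [12, Theorem 10.8]. So $h'_k+\Phi(h_k')\to h+\Phi(h)$ locally uniformly. Evaluating at $0$ shows that $h_k'\to h$ uniformly on the unit sphere, a contradiction.

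The values $\Phi(h_t)$ lie in an interval of length $O(\Lambda)$. Apply (3.1) at consecutive starting times, truncated at $H$. By optional stopping, the integral term has conditional mean zero. Thus, from the start of any epoch, the expected number of further epochs is at most $C\Lambda$. Applying Markov's inequality to $\Lambda$ successive groups of $\lceil2C\Lambda\rceil$ epochs completes the proof. □

LEMMA 3.2. *Let $\xi$ take at most $e^{O(\Lambda)}$ values, and let $\sigma_k$ be its conditional law along a filtration. Let $\mathcal B_0\supset\mathcal B_1\supset\cdots$ be adapted sets with $P(\sigma_{k-1}(\mathcal B_k)>b)\le\eta$ for each $k$. Then $P(\xi\in\mathcal B_k)\lesssim\Lambda b+k\eta$ for $k\ge C\Lambda^2$.*

*Proof.* Make the sets empty from the first time that $\sigma_{k-1}(\mathcal B_k)>b$. This changes the probability by at most $k\eta$. Put

$$\mu_k=\sigma_k(\mathcal B_k),\qquad I_k=\sum_{z\in\mathcal B_k}\sigma_k(z)\log\frac{\mu_k}{\sigma_k(z)}.$$

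Then $0\le I_k\le\Lambda'\mu_k$ for some $\Lambda'$ with $1\le\Lambda'=O(\Lambda)$. Entropy is at most cross-entropy, so

$$I_k\le\sum_{z\in\mathcal B_k}\sigma_k(z)\log\frac{\sigma_{k-1}(\mathcal B_k)}{\sigma_{k-1}(z)}\le\sum_{z\in\mathcal B_{k-1}}\sigma_k(z)\log\frac{\mu_{k-1}}{\sigma_{k-1}(z)}-\mu_k1_{\{\mu_{k-1}>3b\}}.$$

The last sum has conditional mean $I_{k-1}$. Also $E[\mu_k1_{\{\mu_{k-1}\le3b\}}]\le3b$. Hence

$$EI_k/\Lambda'\le E\mu_k\le3b+EI_{k-1}-EI_k.$$

It follows that $EI_k\le3\Lambda'b+\Lambda'(1+1/\Lambda')^{-k}$. Substituting this in the second inequality proves the lemma. □

LEMMA 3.3. *Let $Q\subset\Re^d$ be a symmetric convex body, and let $0<\delta\le1$. Suppose that $q_k\in Q$ and $u_k\in\Re^d$ satisfy*

$$\max_{q\in Q}u_k^Tq\le6/\delta,\qquad u_k^Tq_k=1,\qquad u_k^Tq_j\le\tfrac12\quad(j\ne k).$$

*Then the number of pairs is $O(\delta^{-(d-2)_+/2}\log^2(2/\delta))$.*

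*Proof.* By John's theorem, assume that $\|q_k\|\le1$ and $\|u_k\|\lesssim1/\delta$. Since $\|q_k\|\|u_k\|\ge1$, the pairs fall into $O(\log^2(2/\delta))$ classes in which each norm is constant up to a factor of two. Within a class, rescale $q$ and $u$ reciprocally so that both norms are of order $R$, where $1\lesssim R\lesssim\delta^{-1/2}$.

For $j\ne k$ and $s,t,s',t'\in[1,5/4]$,

$$(sq_k-s'q_j)^T(tu_k-t'u_j)\ge2-\tfrac{25}{16}>\tfrac14.$$

Since $\|v+w\|^2\ge4v^Tw$, the parallelograms $\{sq_k+tu_k: s,t\in[1,5/4]\}$ are more than one unit apart. Their $\frac12$-neighborhoods are disjoint and lie in a ball of radius $O(R)$. If $R=O(1)$, as always happens for $d=1$, the class has $O(1)$ members. Otherwise each parallelogram has area $\frac1{16}(\|q_k\|^2\|u_k\|^2-1)^{1/2}\gtrsim R^2$. Its neighborhood then has volume $\gtrsim R^2$, so the class has $O(R^{d-2})$ members. □

**One element.** Until Theorem 3.8, fix a stage and an element $i$. Write $f,Y,y_t$ and $\xi=(V,F)$ for $f_i,U_iY,U_iy_t$ and $\xi_i$. Let $G$ be the chosen subgradient at $Y$, and define the random affine functions

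$$\lambda(v)=f(Y)+G^T(v-Y),\qquad a(v,\phi)=\phi-\lambda(v).$$

For a given affine function $\zeta$ on $\Re^D$, let $n_t(\zeta)=\int|\zeta|\,d\sigma_t$, integrating over $\xi$. Put

$$\bar\xi_t=E_t\xi,\qquad A_t=E_t[n_t(a)],\qquad \Gamma_t=E_t[G^T(Y-y_t)].$$

By (2.4),

$$\Gamma_t=E_t[a(\bar\xi_t)]+O(\eta).\tag{3.2}$$

In view of (2.3), we need a lower bound on $\sum_t\omega_tE\Gamma_t$.

Identify affine functions with their coefficient vectors. Apply Lemma 3.1, with $\gamma=\kappa/20$, to

$$h_t(\zeta,z)=E_t\big[\,2|\zeta(\xi)|+\zeta(\xi)+|a^Tz|\,\big]+\eta\|z\|.$$

The independent vector added to $\xi$ ensures that $n_t(\zeta)\gtrsim\eta\|\zeta\|$. Consider the arguments $(\pm\zeta,0)$ and $(0,z)$. For $s,t$ in one epoch, all $\zeta$, and all points $\xi'$ of norm $O(1)$, they give

$$\begin{aligned}&|n_s(\zeta)-n_t(\zeta)|\le\gamma n_t(\zeta),&&|\zeta(\bar\xi_s)-\zeta(\bar\xi_t)|\le2\gamma n_t(\zeta),\\&E_s|a(\xi')|\le2E_t|a(\xi')|+O(\eta),&&A_s\lesssim A_t+\eta.\end{aligned}\tag{3.3}$$

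Let $Z_t\subset\Re^D$ be the symmetric convex body with support function $\ell\mapsto E_t|\ell^T(\xi-\bar\xi_t)|$, and let $\|\cdot\|_{Z_t}$ be its gauge. By Auerbach's lemma, this norm is at most a sum of $D$ terms $|\ell_j^T\cdot|$, where each $\ell_j$ has dual norm one. Hence, for $s$ in the epoch of $t$,

$$E_t\|\xi-\bar\xi_t\|_{Z_t}\le D,\qquad \int\|\xi-\bar\xi_t\|_{Z_t}\,d\sigma_s\le2D.\tag{3.4}$$

Moreover, $\|\xi-\bar\xi_t\|_{Z_t}=O(1/\eta)$.

A short probe in round $t$ has *displacement* $\nu=\theta\sum_k(\xi^{(k)}-\bar\xi_{t-1})$.

DEFINITION 3.4. *Round $t$ is* **regular** *if $t-1$ and $t$ lie in one epoch, and the convex hull of its displacements that lie in $\frac14Z_{t-1}$ contains $\kappa Z_{t-1}$. A window is* **clean** *if all its rounds are regular.*

LEMMA 3.5. *If $C_1$ and $C_2$ are large enough, then with probability $1-O(H\eta)$ at most $K$ rounds are irregular. If round $t$ is regular, every instance agreeing with $\mathcal F_t$ satisfies*

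$$f(v)\le\phi+O(\eta)\quad\text{for all }(v,\phi)\in\bar\xi_{t-1}+\kappa Z_{t-1},\tag{3.5}$$

*and $\Gamma_t\ge\kappa A_t/4-O(\eta)$.*

*Proof.* Condition on $\mathcal F_{t-1}$, and write $Z=Z_{t-1}$ and $z=\xi-\bar\xi_{t-1}$. Let $\ell$ have dual norm one, so that $E(\ell^Tz)_+=1/2$. By (3.4), the event

$$\ell^Tz\ge\max\{1/8,\ \|z\|_Z/(8D)\}$$

contributes at least $1/4$ to this mean. Split the event according to the dyadic size of $\|z\|_Z$. For some $\rho$ used in step 1, the inequalities $\|z\|_Z\le\rho$ and $\ell^Tz\ge32\kappa\rho$ then hold together with probability $\gtrsim1/(\rho\Lambda)$.

Consider a probe for this $\rho$, and single out one of its samples. The norms of the other samples sum to at most $16\kappa\rho$ with probability at least $1/2$. The events that this happens and that the singled-out sample satisfies both inequalities are disjoint for different positions. So with probability $\gtrsim1/\Lambda$ the probe has $\|\nu\|_Z\le1/4$ and $\ell^T\nu\ge2\kappa$.

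For $C_1$ large, with probability at least $1-\eta$ such a probe occurs for every $\ell$ in a $4\kappa$-net of the dual unit sphere. This implies the hull condition. Together with Lemma 3.1, it proves the first assertion.

Now let round $t$ be regular, and let $c$ be the cut returned by a short probe with $\|\nu\|_Z\le1/4$. Put $\zeta(v,\phi)=\phi-c(v)$. By (2.1) and (2.4), $\zeta(\xi)\ge0$ surely given $\mathcal F_t$. Thus $\zeta(\bar\xi_t)=n_t(\zeta)$, and (3.3) gives $\zeta(\bar\xi_{t-1})\ge(1-3\gamma)n_{t-1}(\zeta)$. The dual norm of $\nabla\zeta$ is at most $2n_{t-1}(\zeta)$, so $\zeta(\bar\xi_{t-1}+\nu)\ge0$.

The first $d$ coordinates of $\bar\xi_{t-1}+\nu$ are within $O(\eta)$ of the argument at which the element was evaluated. By (2.1), this point satisfies the inequality in (3.5). Convexity and the hull condition give all of (3.5).

Since $\lambda\le f$, we have $a\ge-O(\eta)$ on $\bar\xi_{t-1}+\kappa Z$. So $a(\bar\xi_{t-1})$ is at least $\kappa$ times the dual norm of $\nabla a$, up to $O(\eta)$. This implies $a(\bar\xi_{t-1})\ge\kappa n_{t-1}(a)/2-O(\eta)$. By (3.3), $a(\bar\xi_t)\ge\kappa n_t(a)/4-O(\eta)$. Now take $E_t$ and use (3.2). □

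Irregular rounds are few, but $\Gamma_t$ may be negative in them. The long probes limit this loss.

LEMMA 3.6. *For a window consisting of rounds $r+1,\dots,r'$, there is a random variable $0\le R\lesssim T$ such that*

*(a) if the window is clean, then $\Gamma_s\ge-E_sR$ for all $s\ge r'$;*

*(b) $ER\lesssim T\,E[1_{\rm clean}A_r]+\Lambda^6T^{1-1/\alpha}$.*

*Proof.* We rescale the element, bound the probability that $\xi$ remains unexplored, and then estimate $\Gamma_s$.

*Step 1: rescaling.* Let $\bar V=E_rV$, $\bar\lambda=E_r\lambda$, $\bar a=E_ra$ and $v=V-\bar V$. Let $W$ be $\kappa T$ times the projection of $Z_r$ onto $\Re^d$. Put $\bar A=3A_r+C\eta$ and

$$\psi(q)=T\big[(f-\bar\lambda)(\bar V+q/T)-\bar A\big].$$

Suppose that round $r+1$ is regular. We have $n_r(\bar a)\le A_r$. For a suitable $C$, (3.5) therefore gives the first of the following inequalities, and convexity and (2.4) give the second:

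$$\psi\le0\ \text{ on }W,\qquad \psi(v)\le|\bar a(\xi)|.\tag{3.6}$$

Associate with a long probe the point $q=\frac14\sum_kv^{(k)}$. Replacing $f$ by the returned cut in the definition of $\psi$ gives an affine function $\hat c$, with gradient $g$ of norm at most 2. We have $\hat c\le\psi$ on $W$ and at $v$, and $\psi(q)\le\hat c(q)+O(T\eta)$.

Fix powers of two $\rho\in[2,\eta^{-2}]$, $l\in[\eta,8]$ and $\delta\in[1/\rho,1]$. Put $e_\delta=0$ if $\delta=1/\rho$, and $e_\delta=\delta$ otherwise. The body $Q=(\rho W\cap3B)+W$ satisfies

$$\delta Q\subset2W+3e_\delta B.\tag{3.7}$$

Call a long probe *low* if $\hat c(q)\le l+e_\delta$, and *high* otherwise. For a high probe, $\hat c\le0$ on $W$ implies $g^Tq>e_\delta+\max_{u\in W}g^Tu$. Hence

$$\delta\max_{u\in Q}g^Tu\le6\,g^Tq.\tag{3.8}$$

Given some long probes of the window, let $\mathcal H$ be the convex hull of $0$ and the points of the low ones. Call a grid value of $\xi$ *unexplored* for $(\rho,l,\delta)$ if $\|v\|\le3$ and

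$$\rho/2<\|v\|_W\le\rho,\qquad \hat c(v)\le l\ \text{ for all these probes},\qquad v\notin8\mathcal H+4\delta Q+W.$$

Adding probes shrinks the unexplored set.

*Step 2: the mass of the unexplored set.* Consider a batch other than the first, beginning after round $s$, and suppose that rounds $r+1,\dots,s$ were regular. Condition on $\mathcal F_s$ and on the instance. The long probes of the batch are then independent and identically distributed. Take $T$ of them, with unexplored set $\mathcal B$, and add one more independent probe.

Among these $T+1$ probes, call one with $q\in Q$ *exposed* in either of two cases:

- it is low, and $q\notin2\mathcal H'+\delta Q$, where $\mathcal H'$ is the hull of $0$ and the other low points;
- it is high, and $g'^Tq\le\frac12g'^Tq'$ for every other high probe $(q',g')$.

Lemma 3.3 applies to the exposed low probes, with $u_k$ a normalized separating functional. By (3.8), it also applies to the exposed high probes, with $u_k=g_k/g_k^Tq_k$. By symmetry, the extra probe is exposed with probability $O(\Lambda^2\delta^{-(d-2)_+/2}/T)$.

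Suppose that one sample of the extra probe lies in $\mathcal B$, and that the $W$-norms of its other samples sum to at most one. Then $q=(v+u)/4\in Q$ with $u\in W$. If the probe is low, it is exposed, since otherwise $v\in8\mathcal H+4\delta Q+W$. If it is high, it is also exposed, since every other high probe satisfies $\hat c'(2q)\le l/2<\hat c'(q')$.

By (3.4) and the choice of the size $m$, the condition on the other samples holds with probability at least $1/2$. The events for the $m$ positions are disjoint, because $\|v\|_W>1$ on $\mathcal B$. So the extra probe is exposed with probability at least $\frac m2E\sigma_s(\mathcal B)$. Therefore

$$E\sigma_s(\mathcal B)\le b/2,\qquad b:=C\Lambda^2\delta^{-(d-2)_+/2}T^{-2}.$$

A batch contains $\Lambda$ independent groups of $T$ probes. With probability at least $1-\eta$, the set left unexplored at its end has $\sigma_s$-measure at most $b$.

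Apply Lemma 3.2 at the ends of the batches, making the unexplored set empty once an irregular round has occurred in the window. For $C_3$ large,

$$P(\text{the window is clean and }\xi\text{ is unexplored at its end})\lesssim\Lambda^3\delta^{-(d-2)_+/2}T^{-2}.\tag{3.9}$$

*Step 3: the residual error.* We define $e=e(\xi)$. It is zero if the window is not clean or if $v\in W$. Otherwise, let $\rho$ satisfy $\rho/2<\|v\|_W\le\rho$, and let $l$ be the least permitted level with $l\ge|\bar a(\xi)|$. Let $\delta$ be the least permitted value for which $\xi$ is not unexplored at the end of the window; the value $\delta=1$ qualifies. Put $e=e_\delta$.

If $e=\delta>0$, then $\xi$ is unexplored for $(\rho,l,\delta/2)$. Also $\|v\|_W>1/\delta$, which has probability $O(\delta/T)$ by (3.4). Summing (3.9) over $\rho$ and $l$, and then summing over $\delta$, gives

$$Ee\lesssim\Lambda^6\max_{0<\delta\le1}\ \delta\min\Big\{\frac\delta T,\ \frac{\delta^{-(d-2)_+/2}}{T^2}\Big\}=\Lambda^6T^{1-1/\alpha}.\tag{3.10}$$

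The maximum is attained at $\delta=1$ if $d\le4$, and at $\delta=T^{-2/d}$ if $d\ge4$. This is where (1.1) arises.

*Step 4: conclusion.* Let the window be clean and let $s\ge r'$. Draw $a$ and $\xi'$ independently from their laws given $\mathcal F_s$, and let $v',\rho,l,\delta,e$ belong to $\xi'$. By (3.6), $\hat c(v')\le l$ for every long probe of the window. So the definition of $e$ and (3.7) give

$$v'\in8\mathcal H+9W+12eB.$$

If $v'\in W$, the term $8\mathcal H$ is not needed.

Replace $f$ by $\lambda$ in the definition of $\psi$, for the instance to which $a$ belongs. This gives an affine function $\chi\le\psi$ with

$$\|\nabla\chi\|\le2,\qquad|\chi(0)|\le T(|a(\bar\xi_r)|+2\bar A).$$

We have $\chi\le0$ on $W$ and $\chi\le l+e+O(T\eta)$ on $\mathcal H$. Consequently $\nabla\chi^Tv'\lesssim|\chi(0)|+|\bar a(\xi')|+e+T\eta$. The identity

$$a(\xi')=\bar a(\xi')-\bar a(\bar\xi_r)+a(\bar\xi_r)-\nabla\chi^Tv'$$

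and (3.2) now prove (a), with

$$R=C\,1_{\rm clean}\big(T|a(\bar\xi_r)|+TA_r+|\bar a(\xi)|+e(\xi)+T\eta\big).$$

On a clean window, (3.3) shows that $E_{r'}|a(\bar\xi_r)|$ and $E_{r'}|\bar a(\xi)|$ are $O(A_r+\eta)$. With (3.10), this proves (b). □

LEMMA 3.7. *If $C_3$ is large enough, then $\sum_t\omega_tE\Gamma_t\ge-O(\Lambda^6T^{-1/\alpha})$.*

*Proof.* Let $P_j$ be the expected sum of $A_t$ over the regular rounds of block $j$. Let $M_j$ be the expected sum of $(-\Gamma_t)_+$ over its irregular rounds. Let $R_j$ be the sum of the variables of Lemma 3.6 over its windows.

In a clean window, $A_r\lesssim A_t+\eta$ for each of its $C_3\Lambda^3T$ rounds. Hence

$$ER_j\lesssim\frac{P_j}{C_3\Lambda^3}+\Lambda^8T^{1-1/\alpha}.$$

If at most $K$ rounds are irregular, block $j$ contains a clean window. The irregular rounds of block $j+1$ then contribute at most $K\max_sE_sR_j$. Doob's inequality gives $P(\max_sE_sR_j>u)\le ER_j/u$. Since $R_j\le T^2$, integration gives $E\max_sE_sR_j\lesssim\eta+\Lambda ER_j$. The exceptional event of Lemma 3.5 contributes $O(H^2\eta)$.

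The constant multiplying $P_j/C_3$ in these estimates does not depend on $C_3$. For $C_3$ large we therefore have

$$M_{j+1}\le\kappa P_j/8+O(\Lambda^{11}T^{1-1/\alpha}).$$

By Lemma 3.5, the regular rounds of block $j$ contribute at least $\kappa P_j/4$, up to $O(\eta)$ per round. The weights double from one block to the next, so this gain cancels the first term in the bound on $M_{j+1}$. The first block has total weight $O(\eta)$, and $|\Gamma_t|\le2$. Dividing the remaining error by the block length, which is of order $\Lambda^5T$, gives the result. □

THEOREM 3.8. *For each fixed $d\ge1$ and all $0<\varepsilon\le1/2$, with $\alpha$ given by (1.1),*

$$N_d(\varepsilon)\lesssim\varepsilon^{-\alpha}\log^{14}(1/\varepsilon).$$

*Proof.* Restore the element indices. By convexity, (2.3) and Lemma 3.7, each stage satisfies

$$Ef(Y)-Ef(X)\le-\sum_iw_i\sum_t\omega_tE\Gamma_{i,t}\lesssim\Lambda^6T^{-1/\alpha}.$$

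After $\Lambda$ stages, the objective values at the last target and at the returned point differ by $O(\eta)$. The mean error is thus $O(\Lambda^7T^{-1/\alpha})$, using $O(\Lambda^{10}T)$ evaluations. Take $T$ of order $(\varepsilon^{-1}\log^7(1/\varepsilon))^\alpha$, use $\alpha<1/2$, and apply the minimax reduction of Section 2. □

The theorem also covers an unconstrained problem that is known to have a minimizer with $\|U_i(x-x_0)\|\le R_i$ for all $i$. Take this structured region as $\mathcal X$, after removing the common null space of the $U_i$.

## 4. The lower bound.

In this section $T$ is the number of evaluations allowed, and it is large. Put $L=8T$ and $\tau=1/(48L)$. We will choose integers $q,k$ and a number $\delta\in(0,1]$ with

$$q\ge192LT,\qquad k\ge8L\log q,\qquad\delta k\ge8L.\tag{4.1}$$

**Routes and tables.** An *address* is a member of $\mathbb Z_q$, and a *symbol* is a member of $\Sigma=\mathbb Z_q^L$. A *route* is a sequence $c=(c_1,\dots,c_L)$ of symbols. Its address in layer $j$ is

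$$s_j(c)=\sum_{i<j}(c_i)_j.$$

The feasible set $\mathcal X$ is the simplex of probability distributions on routes.

The unknown data are tables $\pi_j:\mathbb Z_q\to\Sigma$, $j=1,\dots,L$, with independent uniform entries. They determine the *true route* $c^*$ through $c_j^*=\pi_j(s_j(c^*))$.

Choose a code $b:\Sigma\to\{0,1\}^k$ whose words differ pairwise in at least $k/4$ places. A Hamming ball of radius $k/4$ contains at most a fraction $e^{-k/8}$ of all words, so a greedy choice succeeds by (4.1). For $x\in\mathcal X$, define the linear forms

$$m_j(s)=x\{c:s_j(c)=s\},\qquad z_j(s,h,\beta)=x\{c:s_j(c)=s,\ b(c_j)_h=\beta\}.$$

Call $1-b(\pi_j(s))_h$ the *wrong bit* for $(j,s,h)$, and let $\bar z_j(s,h)$ be the corresponding value of $z_j$.

**The elements.** Each element is the maximum of zero and some affine *pieces*. There is one piece $\varphi_{j,s,h}$ for each triple $(j,s,h)$.

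*Case 1: $d\le4$.* Univariate elements suffice. Take $\delta=1$, $q=192LT$ and $k=\lceil8L\log q\rceil$. The element indexed by $(j,s,h,\beta)$ has argument $z=z_j(s,h,\beta)$. It equals $\max(0,z-\tau)$ if $\beta$ is the wrong bit, and is zero otherwise. There are $p=2Lqk$ elements.

*Case 2: $d\ge5$.* Put $\nu=\lceil T^{1-2/d}\rceil$. On the unit sphere of $\Re^{d-1}$, choose points $u_{t,0}$, $t=1,\dots,\nu$, at mutual distance at least $3r$, where $r\le1$ is of order $\nu^{-1/(d-2)}$. Choose a unit vector $u_{t,1}$ at distance exactly $r$ from $u_{t,0}$. Put $\delta=r^2/2$, which is of order $T^{-2/d}$. Then $u_{t,0}^Tu_{t,1}=1-\delta$, and all other inner products of distinct points are at most $1-\delta$.

Let $k\ge\nu$ be a prime of order $T^{1+2/d}$, large enough that (4.1) holds with $q=\nu k$. Identify the addresses with the lines in the plane $\mathbb Z_k^2$ whose slope $t(s)$ lies in $\{1,\dots,\nu\}$.

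There is one element for each layer $j$ and each point $P$ of the plane, so $p=Lk^2$. If $P$ has first coordinate $h$, the argument of this element is

$$(y_0,y')=\sum_{s\ni P}\ \sum_{\beta\in\{0,1\}}z_j(s,h,\beta)\,(1,u_{t(s),\beta})\in\Re^d.$$

For each line $s\ni P$, with $\beta$ the wrong bit for $(j,s,h)$, the element has the piece

$$\varphi_{j,s,h}=u_{t(s),\beta}^Ty'-(1-\delta)y_0-\delta\tau.$$

In both cases the arguments are known linear functions of $x$. On $\mathcal X$ the pieces satisfy

$$\delta(\bar z_j(s,h)-\tau)-2\sum_{s'}m_j(s')\ \le\ \varphi_{j,s,h}\ \le\ \delta(\bar z_j(s,h)-\tau).\tag{4.2}$$

The sum is over those $s'\ne s$ that have a piece in the same element. For fixed $(j,s)$, the $k$ pieces belong to different elements. Each $s'$ occurs for at most one $h$, since two lines meet at most once.

Let $S_j$ be the sum of the elements of layer $j$, and put $S=\sum_jS_j$ and $f=S/p$. The arguments and the Lipschitz constants are bounded by $\sqrt2$. Passing to the normalization of Section 2 therefore changes errors by a constant factor and costs one evaluation.

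LEMMA 4.1. *We have $\min_{\mathcal X}S=0$, and every $x\in\mathcal X$ satisfies*

$$S(x)\ge\frac{\delta k}{12}\Big(\frac34-x\{c^*\}\Big).$$

*Proof.* At the point mass on $c^*$, every $\bar z_j(s,h)$ vanishes, so $S=0$ by (4.2).

For general $x$, let $e_j$ be the mass of the routes that differ from $c^*$ before layer $j$. Thus $e_1=0$ and $e_{L+1}=1-x\{c^*\}$. Put $s=s_j(c^*)$. A route that first differs from $c^*$ in layer $j$ has address $s$ there, and it has at least $k/4$ wrong bits. The other addresses of that layer carry total mass at most $e_j$. Summing (4.2) over $h$ gives

$$S_j\ge\frac{\delta k}4(e_{j+1}-e_j)-\delta k\tau-2e_j.$$

By (4.1), $e_{j+1}\le(1+1/L)e_j+4\tau+4S_j/(\delta k)$. Since $(1+1/L)^L<3$, we obtain $e_{L+1}\le1/4+12S/(\delta k)$. □

LEMMA 4.2. *Suppose that evaluations return subgradients of least norm. The output $\hat x$ of any algorithm that makes $T$ evaluations in $\mathcal X$ satisfies $E\hat x\{c^*\}\le1/2$.*

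*Proof.* Fix the random choices of the algorithm. At each evaluation, reveal all entries $\pi_j(s)$ with $m_j(s)\ge\tau/2$. By (4.2), the pieces belonging to the other entries are below $-\delta\tau/2$, whatever those entries are. So the revealed entries determine every element in a neighborhood of its argument. Over all evaluations, at most $96LT\le q/2$ entries are revealed in each layer.

Let $J$ be the number of initial layers in which the entry on the true route has been revealed. Suppose that $J<L$, and consider the next evaluation. The positions that will have been revealed after it are determined by the past. The symbol $c^*_{J+1}$ is uniform, even given all other table entries.

Expose the coordinates $J+2,J+3,\dots$ of this symbol in turn. Each one makes the address of $c^*$ in the corresponding layer uniform, given the preceding addresses. Hence $J$ increases by more than $i$ with probability at most $2^{-i}$, and its expected increase is at most 2.

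After $T$ evaluations, $P(J=L)\le2T/L=1/4$. If $J<L$, the symbol $c^*_{J+1}$ is still uniform, so the conditional mean of $\hat x\{c^*\}$ is at most $1/|\Sigma|\le1/4$. □

THEOREM 4.3. *For each fixed $d\ge1$ and all sufficiently small $\varepsilon$,*

$$\varepsilon^{-\alpha}\ \lesssim\ N_d(\varepsilon)\ \lesssim\ \varepsilon^{-\alpha}\log^{14}(1/\varepsilon),\qquad\alpha=\max\Big\{\frac13,\ \frac d{2d+4}\Big\}.$$

*Proof.* The upper bound is Theorem 3.8. By Lemmas 4.1 and 4.2, every algorithm with $T$ evaluations has expected error at least $\delta k/(48p)$ for some choice of the tables. In Case 1 this is of order $1/(Lq)$, that is, $T^{-3}$. In Case 2 it is of order $\delta/(Lk)$, that is, $T^{-2-4/d}$. In both cases it is of order $T^{-1/\alpha}$. □

The number of elements in these examples is polynomial in $1/\varepsilon$. So is the number of variables, if $\mathcal X$ is replaced by its image under $x\mapsto(U_1x,\dots,U_px)$. That image is a known polytope, for which we do not claim a short description.

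The margin $\delta\tau/2$ in the proof of Lemma 4.2 also allows the elements to be convolved with a smooth kernel of sufficiently small support. The lower bound therefore holds for infinitely differentiable Lipschitz elements with no prescribed bound on curvature, even if an evaluation returns their derivatives of all orders. In particular, it applies to every structured trust region algorithm that evaluates only at feasible points, however its radii are updated.
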